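# Moving Second Can Hurt: From Semi-Supervised Minimax Robustness to Test-Time Maximin Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

In the maximin threat model for test-time adaptation, the defender chooses a model after seeing the perturbed test batch. This model was proposed as a relaxation of the adversarial semi-supervised minimax model, where the defender learns from perturbed unlabeled data and is then attacked on fresh points. We show that it can be much harder. For every norm, we construct a family of binary classification problems on which, with no labels, $m$ perturbed unlabeled points give minimax error at most $2^{-m}$, while the optimal worst-case maximin error is $1/2$ at every batch size.

A large batch does suffice if the minimax learner tolerates a radius larger by a factor $1+\gamma$, and we determine how large for $0<\gamma\le 1/2$. Fix two error levels a sufficiently large constant factor apart, and let the number of labels be at most a small constant times $m$. In $\mathbb R^d$, the optimal worst-case ratio of batch size to $m$ is $\Theta(d)$ for every norm at fixed $\gamma$. It is $\Theta(d\log(1/\gamma))$ for $\ell_2$ with $d\ge2$, and $\Theta(d\log\log(4/\gamma))$ for $\ell_\infty$. The lower bounds use synthetic distributions and hold for all defenders.

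## 1 Introduction

A growing line of work defends against adversarial examples by adapting to the test batch (Goldwasser et al., 2020; Chen et al., 2022; Montasser et al., 2022; Palumbo et al., 2024). Anonymous (2020) formalizes such defenses with two games for one algorithm $\Gamma$, which receives labeled data $D$ and perturbed unlabeled data $U$ and returns a model $\widetilde F$. In the *maximin* game, $\widetilde F$ is scored on $U$. In the *adversarial semi-supervised minimax* game, it is scored on fresh points, perturbed with knowledge of $\widetilde F$.

That paper asks whether the maximin model is strictly weaker. Its starting point (see its Section 4.2) is that the maximin game is at least as easy on every problem instance. Two special cases are proved there. Its Proposition 1 compares game values in which the minimizing player knows the labels, and its Proposition 3 covers learners that ignore $U$. We ask *whether these propositions extend to learners that use $U$*.

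They do not. For every norm, we give a family of distributions supported on a line whose minimax error decays exponentially in the number of unlabeled points. On the same family, no maximin defender without labels beats a coin flip in the worst case, whatever the batch size (Theorem 1). A version of the separation holds for any prescribed number of labels. The reason is that a minimax test point is drawn after $U$ is fixed, so it can be used to check what $U$ suggests. The maximin attacker sees every test point in advance and can choose a $U$ that passes all of these checks.

We then ask what it costs to restore the comparison. Suppose that the minimax learner uses $m$ unlabeled points and tolerates $1+\gamma$ times the attack radius, where $0<\gamma\le1/2$. We turn it into a maximin defender for a larger batch of size $M$ (Theorem 2), and prove lower bounds for all defenders (Theorem 3). For fixed error levels a sufficiently large constant factor apart, and with few labels relative to $m$, the bounds match:

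| Attack on $\mathbb R^d$ | Optimal worst-case $M/m$ |
|---|---|
| Any norm, $\gamma=0$ | infinite |
| Any norm, fixed $\gamma\in(0,1/2]$ | $\Theta(d)$ |
| $\ell_2$, $d\ge2$ | $\Theta(d\log(1/\gamma))$ |
| $\ell_\infty$ | $\Theta(d\log\log(4/\gamma))$ |

The closest earlier results compare attackers who see the training sample with attackers who do not (Blanc & Valiant, 2025; Lechner et al., 2025). Here both attackers see the whole sample that they perturb. The gap comes from whether that perturbation can also depend on the points being scored. Appendix A discusses this work and credits the techniques we borrow.

Sections 2 and 3 give the setup, Section 4 states the results, and Section 5 lists open questions. Proofs are in Appendices B to D.

## 2 Preliminaries

Labels are in $\{\pm1\}$ and the loss is the binary loss. Fix a norm on $\mathbb R^d$, with closed balls $B(x,R)$. We scale the maximin attack radius to $1$. For $V=((x_i,y_i))_i$, put $N_R(V)=\prod_i B(x_i,R)$. The robust error of a model $F$ is
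$$\operatorname{err}_R(F,P)=\Pr_{(x,y)\sim P}\big[\exists z\in B(x,R):F(z)\ne y\big].$$
A *problem instance* is a family $\mathcal P$ of distributions. The defender knows $\mathcal P$ but not which member generates the data. We write $\log$ for the base-two logarithm and $c,C$ for positive absolute constants. For general instances, we assume that the expectations below are well defined.

**Tags and offsets.** In our constructions a point has the form $x=o(\tau)+\xi$. The *tag* $\tau$ ranges over a countable set, the centers $o(\tau)$ are at pairwise distance at least $10$, and the *offset* $\xi$ has norm at most $2$. After a perturbation of norm at most $3/2$, the nearest center is still $o(\tau)$. The defender therefore sees the exact tag and a perturbed offset. Under each of our distributions the label is a function of the tag, so a perfectly robust classifier exists.

## 3 Threat models

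We use the homogeneous versions of Definitions 2 and 3 of Anonymous (2020). Their optional pretrained model is a function of $D$ and of coins that can be appended to $D$, so we omit it. The symbol $\mathbb E_\Gamma$ denotes expectation over the defender's private coins.

**Definition 1 (Maximin model).** *Draw $D\sim P^n$ and $V\sim P^M$ independently. The attacker sees both and chooses $U=(z_1,\dots,z_M)\in N_1(V)$. The defender returns $\widetilde F=\Gamma(D,U)$. The optimal error is*
$$\mathsf{Maximin}(n,M)=\inf_\Gamma\sup_{P\in\mathcal P}\ \mathbb E_{D,V}\sup_{U\in N_1(V)}\mathbb E_\Gamma\ \frac1M\sum_{i=1}^M\mathbb 1[\widetilde F(z_i)\ne y_i].$$

**Definition 2 (Adversarial semi-supervised minimax model, with slack $\gamma\ge0$).** *Draw $D\sim P^n$ and $V\sim P^m$ independently. The attacker sees both and chooses $U\in N_{1+\gamma}(V)$. The defender returns $\widetilde F=\Gamma(D,U)$, which is then attacked on fresh data. The optimal error is*
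$$\mathsf{Minimax}_\gamma(n,m)=\inf_\Gamma\sup_{P\in\mathcal P}\ \mathbb E_{D,V}\sup_{U\in N_{1+\gamma}(V)}\mathbb E_\Gamma\ \operatorname{err}_{1+\gamma}(\widetilde F,P).$$

The original comparison is the case $\gamma=0$.

**The role of labels.** A defender with $m$ extra labeled examples can use their features as $U$ and ignore the batch. Hence $\mathsf{Maximin}(n+m,M)\le\mathsf{Minimax}_0(n,m)$. The comparison is therefore of most interest when $n$ is much smaller than $m$.

**Attackers in the lower bounds.** We bound $\mathsf{Maximin}$ from below by choosing a prior on $\mathcal P$ and one, possibly randomized, attack. Our attacks read $V$ and make no use of $\Gamma$ or $D$.

## 4 When maximin is harder than minimax

### 4.1 At equal radii, no batch is large enough

**Data distributions.** Identify $T$-bit strings with the integers $0,\dots,2^T-1$, and call them *keys*. For a sign $s$ and a key $a$, define
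$$\phi(s,a)=\begin{cases}-1+a2^{-T},& s=+1,\\ 1+(a+1)2^{-T},& s=-1.\end{cases}\tag{1}$$
An *$\eta$-sketch* of $a$ is obtained by erasing each bit independently with probability $\eta$.

Fix a number of groups $G$. A member of $\mathcal P_G$ is specified by a level $k\ge1$ and by a sign $s_g$ and a key $a_g$ for each $g\in[G]$, where
$$T=2^{k^2},\qquad \eta=2^{-k}.$$
To sample a point, draw a uniform $g$ and an $\eta$-sketch $\tilde a$ of $a_g$. The point has tag $(k,g,\tilde a)$, offset $\phi(s_g,a_g)$ and label $s_g$. This is a distribution on the real line, which we embed in $\mathbb R^d$ along a unit vector.

**Theorem 1 (Separation at every batch size).** *For every norm on $\mathbb R^d$ and every $G\ge1$, the instance $\mathcal P_G$ satisfies the following for all $n\ge0$ and $m,M\ge1$.*

*(1) $\mathsf{Minimax}_0(n,m)\le\left(1-\frac1{2G}\right)^m$, by a deterministic learner that uses no labels.*

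*(2) $\mathsf{Maximin}(n,M)\ge\frac12\left(1-\frac1G\right)^n$.*

For $G=1$ and $n=0$, the bounds are $2^{-m}$ and $1/2$ (with $0^0=1$). For any $n$, taking $G=50(n+1)$ keeps the maximin error above $0.49$, while $O((n+1)\log(1/\delta))$ unlabeled points give minimax error $\delta$. The family does not depend on $M$, but its hardest members do.

A perturbed offset gives the defender a threshold $\theta$ such that $s=+1$ exactly when $a\ge\theta$. One bit of $a$ decides this comparison, and a fresh sketch rarely erases it. The maximin attacker instead hides the comparison in bits erased from every sketch in the batch.

### 4.2 Slack restores the comparison

**Theorem 2 (From minimax learners to maximin defenders).** *Let $0<\gamma\le1/2$, $n\ge0$, $M\ge m\ge1$ and $t>0$. The following hold for every problem instance on $\mathbb R^d$.*

*(1) For every norm,*
$$\mathsf{Maximin}(n,M)\le\frac{e^t-1}{t}\,\mathsf{Minimax}_\gamma(n,m)+\frac mM\left(1+\frac{d\ln(3+2/\gamma)}t\right).$$

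*(2) For $\ell_\infty$,*
$$\mathsf{Maximin}(n,M)\le3\left[\frac{e^t-1}{t}\,\mathsf{Minimax}_\gamma(n,m)+\frac mM\left(1+\frac{d\ln(2\log(16/\gamma))}t\right)\right].$$

*(3) Suppose $\mathsf{Minimax}_\gamma(n,m)\le\delta$ and $0<24\delta\le\rho\le1$. Then $\mathsf{Maximin}(n,M)<\rho$ whenever*
$$M\ge\frac{Cm}{\rho}\left(1+\frac H{\log(\rho/\delta)}\right).$$
*Here one can take $H=d\log(1/\gamma)$ for any norm, and $H=d\log\log(4/\gamma)$ for $\ell_\infty$.*

Letting $M\to\infty$ and then $t\to0$ in (1) gives $\limsup_M\mathsf{Maximin}(n,M)\le\mathsf{Minimax}_\gamma(n,m)$. The defender in (1) rounds $m$ test points to a net and calls the minimax learner once. The defender in (2) uses an exhaustive search.

### 4.3 Matching lower bounds

**Theorem 3 (The larger batch is necessary).** *There are absolute constants $c,C>0$ with the following property. Let $0<\gamma\le1/2$, $0<24\delta\le\rho\le0.49$ and $m\ge C(n+1)\log(\rho/\delta)$. Consider any of these cases:*

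*(a) an arbitrary norm on $\mathbb R^d$, with $H=d$;*

*(b) the $\ell_2$ norm and $d\ge2$, with $H=d\log(1/\gamma)$;*

*(c) the $\ell_\infty$ norm and $\gamma\le\delta/\rho$, with $H=d\log\log(4/\gamma)$.*

*Then there is a problem instance on which a deterministic learner using no labels achieves $\mathsf{Minimax}_\gamma(n,m)\le\delta$, while*
$$\mathsf{Maximin}(n,M)\ge\rho\qquad\text{for every }1\le M\le\frac{c\,mH}{\rho\log(\rho/\delta)}.$$

Let $M^*$ be the least $M$ such that, on every instance, $\mathsf{Minimax}_\gamma(n,m)\le\delta$ implies $\mathsf{Maximin}(n,M)<\rho$.

**Corollary 1.** *Fix $0<24\delta\le\rho\le0.49$, and let $m\ge C(n+1)\log(\rho/\delta)$ and $0<\gamma\le1/2$. Then $M^*/m$ is $\Theta(d)$ for every norm when $\gamma$ is fixed, $\Theta(d\log(1/\gamma))$ for $\ell_2$ with $d\ge2$, and $\Theta(d\log\log(4/\gamma))$ for $\ell_\infty$. The implied constants depend only on the fixed parameters.*

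This follows from Theorems 2 and 3, using case (a) for $\ell_\infty$ when $\gamma>\delta/\rho$. If $H\ge\log(\rho/\delta)$, the two theorems also match in $\delta$ and $\rho$ in cases (b) and (c), and in case (a) at fixed $\gamma$.

## 5 Future directions

Robustness to poisoned unlabeled data and to attacks on fresh points does not by itself justify using a learner as a test-time defense. The guarantee must also cover poison chosen with knowledge of the scored points. Several questions remain.

- *Does the gap occur for natural data?* Our instances are designed for the purpose and have many widely separated clusters. We prove nothing about Gaussian mixtures or about the performance of DANN on images.
- *Which property of a norm governs the dependence on slack?* The answers for $\ell_2$ and $\ell_\infty$ differ exponentially. For general norms our bounds leave a factor $\log(1/\gamma)$.
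- *Can the doubly logarithmic bound be attained efficiently?* Our $\ell_\infty$ defender may examine exponentially many inputs to the minimax learner.

## A Related work

**Transductive robustness and targeted poisoning.** Montasser et al. (2022) observe that a supervised inductive learner is also a transductive learner with no larger robust risk. Theorem 1 shows that this fails in the semi-supervised setting, even if the transductive learner is redesigned from scratch. Wu et al. (2023) show empirically that malicious points in a batch can make specific adaptation methods misclassify other points. Hanneke et al. (2022) determine optimal rates when a fraction of a labeled sample is replaced in order to attack one known test point. In our setting, one norm-bounded perturbation must cause errors across the batch.

**Adaptive and oblivious adversaries.** Following Blanc et al. (2022), Blanc & Valiant (2025) show that subsampling converts robustness against sample-oblivious corruption into robustness against sample-adaptive corruption. The cost is polynomial in the sample size and in the logarithm of the number of possible corruptions of a point. Their lower bound involving this logarithm is specific to subsampling. Canonne et al. (2023) prove a polynomial gap for Gaussian mean testing. Lechner et al. (2025) prove an infinite gap for distribution learning, with an attacker who adds points identifying a false distribution consistent with the sample. The forgery in Appendix D.1 is similar in spirit. None of these works compares Definitions 1 and 2, whose attackers are both sample-adaptive.

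**Techniques.** Slack in the radius appears in tolerant robust learning (Ashtiani et al., 2023). Lemma 3 is a description-length argument as in Dwork et al. (2015). Choosing from a short list with a little trusted information appears in Guruswami (2003) and Charikar et al. (2017). The sets in Claim 2 are a form of 2-hop labels (Cohen et al., 2003), and our use of the first differing bit is related to the common-prefix reduction of Bun et al. (2015). The factor-three selection step follows the minimum-distance principle of Yatracos (1985).

## B Proof of Theorem 1

It suffices to work on $\mathbb R$. For an embedding along a unit vector $e$, the attacker moves points along $e$. The learner first applies a linear functional of norm one that maps $e$ to $1$, which does not increase the size of any perturbation.

For an integer $\theta$ and a partially erased key $\tilde a$, define $\operatorname{cmp}(\theta,\tilde a)$ as follows. It is $+1$ if $\theta\le0$, and $-1$ if $\theta\ge2^T$. Otherwise, fill the erased positions of $\tilde a$ with the corresponding bits of $\theta$. Return $+1$ if the result is at least $\theta$, and $-1$ if not.

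The two lemmas below use Claim 1, proved in Appendix B.1.

**Lemma 1 (Part (1)).** *On $\mathcal P_G$, a deterministic learner that ignores $D$ has minimax error at most $(1-1/(2G))^m$.*

*Proof.* For each group $g$ present in $U$, the learner takes the perturbed offset $\zeta$ of its first point and lets $\theta_g$ be a nearest integer to $2^T\zeta$. On a fresh point of group $g$, it merges that point's sketch with all sketches of group $g$ in $U$, keeping every bit that any of them reveals. It returns $\operatorname{cmp}(\theta_g,\tilde a)$ for the merged sketch $\tilde a$. On other groups it predicts arbitrarily. The prediction depends on the fresh point only through its tag, so perturbing that point has no effect.

Let $N$ be the number of points of group $g$ in $V$, and suppose $N\ge1$. By Claim 1(1), an error requires the critical bit to be erased in all $N$ sketches and in the fresh sketch. The event that some bit is erased in all $N$ sketches depends only on $V$, and has probability at most $\min\{1,T\eta^N\}$. For every choice of $U$, the critical position is fixed before the fresh sketch is drawn. Given $N$, the expected worst-case error on group $g$ is therefore at most
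$$\eta\min\{1,T\eta^N\}=\min\{2^{-k},\,2^{-k(N-k+1)}\}\le2^{-N}.$$
For the last step, use the first term if $N\le k$. Otherwise use $k(N-k+1)-N=(k-1)(N-k)\ge0$.

The bound $2^{-N}$ is trivial for $N=0$. Since $N\sim\operatorname{Bin}(m,1/G)$, we have $\mathbb E\,2^{-N}=(1-1/(2G))^m$. ∎

**Lemma 2 (Part (2)).** *On $\mathcal P_G$, $\mathsf{Maximin}(n,M)\ge\frac12(1-1/G)^n$.*

*Proof.* Fix a level $k$ and draw all signs and keys independently and uniformly. Let $\mathcal K_g$ be the set of keys consistent with the sketches of group $g$ in $V$. The attacker reads $(s_g,a_g)$ from the clean offset and moves every offset in group $g$ to the value $\zeta_{\mathcal K_g}(s_g,a_g)$ of Claim 1(2).

Fix a test index and let $g$ be its group. With probability $(1-1/G)^n$, independently of $V$, the set $D$ has no point of group $g$. On this event, condition on all tags and on the parameters of the other groups. Then $(s_g,a_g)$ is uniform on $\{\pm1\}\times\mathcal K_g$, and the defender's input depends on it only through $\zeta_{\mathcal K_g}(s_g,a_g)$. By Claim 1(2), any guess of $s_g$ is wrong with probability at least $\frac12(1-1/|\mathcal K_g|)$.

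The group has at most $M$ sketches in $V$, so Claim 1(3) gives
$$\mathsf{Maximin}(n,M)\ge\frac12\left(1-\frac1G\right)^n\left(1-\exp\left(-2^{k(k-M)-1}\right)\right).$$
Let $k\to\infty$. ∎

### B.1 Tools

**Claim 1.** *Let $T\ge1$ and let $\phi$ be as in (1).*

*(1) Suppose $0\le\gamma<2^{-T-1}$ and $|\zeta-\phi(s,a)|\le1+\gamma$. Let $\theta$ be a nearest integer to $2^T\zeta$. There is a critical position, depending only on $(a,\theta)$, such that $\operatorname{cmp}(\theta,\tilde a)=s$ for every partially erased copy $\tilde a$ of $a$ that reveals this position.*

*(2) For every nonempty set $\mathcal K$ of keys, there is a map $\zeta_{\mathcal K}$ on $\{\pm1\}\times\mathcal K$ with $|\zeta_{\mathcal K}(s,a)-\phi(s,a)|\le1$ and the following property. For uniform $a\in\mathcal K$, the laws of $\zeta_{\mathcal K}(+1,a)$ and $\zeta_{\mathcal K}(-1,a)$ have total variation distance $1/|\mathcal K|$.*

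*(3) If $\mathcal K$ is the set of keys consistent with $N$ independent $\eta$-sketches of a key, then $\mathbb E[1/|\mathcal K|]\le\exp(-T\eta^N/2)$.*

*Proof.* (1) If $s=+1$, then $2^T\zeta<a+1/2$, so $\theta\le a$. If $s=-1$, then $2^T\zeta>a+1/2$, so $\theta\ge a+1$. Thus $s=+1$ exactly when $a\ge\theta$.

If $\theta\le0$, $\theta\ge2^T$ or $\theta=a$, then $\operatorname{cmp}$ is always correct, and any position will do. Otherwise take the most significant position where $a$ and $\theta$ differ. The filled string agrees with $\theta$ on all more significant positions. If the critical bit is revealed, the filled string agrees with $a$ there, so it compares with $\theta$ as $a$ does.

(2) Let $a^+$ be the successor of $a$ in $\mathcal K\cup\{2^T\}$. Put
$$\zeta_{\mathcal K}(+1,a)=a2^{-T},\qquad\zeta_{\mathcal K}(-1,a)=a^+2^{-T}.$$
The first move has length $1$, and the second has length $1-(a^+-a-1)2^{-T}\in[0,1]$. After scaling by $2^T$, the two laws are uniform on $\mathcal K$ and on $(\mathcal K\setminus\{\min\mathcal K\})\cup\{2^T\}$.

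(3) We have $|\mathcal K|=2^Z$ with $Z\sim\operatorname{Bin}(T,\eta^N)$. Hence $\mathbb E[1/|\mathcal K|]=(1-\eta^N/2)^T$. ∎

## C Proof of Theorem 2

Let $\Gamma$ be a learner with worst-case error $\delta_0$ in Definition 2. Suppose each $x$ is assigned a nonempty set $S(x)\subseteq B(x,1+\gamma)$ of size at most $K$. For a clean batch $V$ of size $M$, define
$$\mathcal S(V)=\prod_{i=1}^mS(x_i),\qquad \lambda_u(x,y)=\Pr_\Gamma\big[\exists z\in B(x,1):\Gamma(D,u)(z)\ne y\big],$$
$$Q(D,V)=\max_{u\in\mathcal S(V)}\frac1M\sum_{i=1}^M\lambda_u(x_i,y_i).$$

**Lemma 3.** *For every $P\in\mathcal P$ and $t>0$,*
$$\mathbb E\,Q(D,V)\le\frac{e^t-1}t\,\delta_0+\frac mM\left(1+\frac{\ln K}t\right).$$

*Proof.* Condition on $D$ and the first $m$ clean points. This fixes $\mathcal S(V)$. Put $\hat\delta=\max_{u\in\mathcal S(V)}\mathbb E_P\lambda_u$. Each such $u$ is a legal attack in Definition 2, so $\mathbb E\hat\delta\le\delta_0$.

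Since $\lambda_u\in[0,1]$, we have $\mathbb E_Pe^{t\lambda_u}\le\exp((e^t-1)\hat\delta)$. The remaining points are independent, so Jensen's inequality gives, conditionally,
$$\mathbb E\max_u\sum_{i>m}\lambda_u(x_i,y_i)\le\frac1t\ln\sum_u\mathbb E\exp\Big(t\sum_{i>m}\lambda_u(x_i,y_i)\Big)\le\frac{m\ln K+M(e^t-1)\hat\delta}t.$$
The first $m$ points contribute at most $m$. Divide by $M$ and take expectations. ∎

**Part (1).** Let $\Lambda$ be a maximal $\gamma$-separated subset of $\mathbb R^d$, and put $S(x)=\Lambda\cap B(x,1+\gamma)$. Comparing volumes gives $|S(x)|\le(3+2/\gamma)^d$.

The defender rounds $z_1,\dots,z_m$ to nearest points of $\Lambda$, obtaining $u$, and returns $\Gamma(D,u)$. Rounding moves a point by at most $\gamma$, so $u\in\mathcal S(V)$. Its expected error is therefore at most $Q(D,V)$ for every attack. Apply Lemma 3 and take the infimum over $\Gamma$. ∎

**Part (2).** Use the sets of Claim 2 below, so that $K\le(2\log(16/\gamma))^d$. Given $D$ and $U$, define for a label vector $y'$
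$$L_u(y')=\frac1M\sum_{i=1}^M\Pr_\Gamma[\Gamma(D,u)(z_i)\ne y'_i].$$
A *candidate* is a pair $(\mathcal S',y')$, where $y'\in\{\pm1\}^M$ and $\mathcal S'=\prod_{i\le m}S(x'_i)$ for some $x'_i\in B(z_i,1)$. There are finitely many candidates, because these sets lie in a bounded part of a fixed grid. The defender chooses a candidate minimizing $\max_{u\in\mathcal S'}L_u(y')$, picks any $u'\in\mathcal S'$, and returns $\Gamma(D,u')$.

The true pair $(\mathcal S(V),y)$ is a candidate with value at most $Q=Q(D,V)$. Hence the chosen candidate also has value at most $Q$. Since $\|x_i-x'_i\|_\infty\le2$, Claim 2 gives some $u\in\mathcal S(V)\cap\mathcal S'$. Therefore
$$\frac1M\sum_i\mathbb 1[y_i\ne y'_i]\le L_u(y)+L_u(y')\le2Q.$$
The defender's expected error is $L_{u'}(y)\le L_{u'}(y')+2Q\le3Q$. Apply Lemma 3 and take the infimum over $\Gamma$. ∎

**Part (3).** Take $t=\ln(\rho/(3\delta))$. Then $t\ge2$, $t\ge\frac12\ln(\rho/\delta)$, and $\delta(e^t-1)/t<\rho/6$. For large enough $C$, the term $\frac mM(1+\frac{\ln K}t)$ is at most $\rho/6$, where $K$ is the value from the relevant part. That part then gives error less than $\rho$. ∎

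### C.1 Tools

**Claim 2.** *For $\ell_\infty$ and $0<\gamma\le1/2$, there are nonempty sets $S(x)\subseteq B(x,1+\gamma)$, contained in a fixed grid and of size at most $(2\log(16/\gamma))^d$, such that $S(x)\cap S(x')\ne\emptyset$ whenever $\|x-x'\|_\infty\le2$.*

*Proof.* By taking products, it suffices to treat $d=1$. Let $I(x)=[x-1-\gamma,x+1+\gamma]$ and $J=\lceil\log(1/\gamma)\rceil$. For each $j=-2,\dots,J$, put into $S(x)$ the smallest and largest multiples of $2^{-j}$ in $I(x)$, if there are any. Then $1\le|S(x)|\le2(J+3)\le2\log(16/\gamma)$.

Let $x\le x'\le x+2$. The interval $I(x)\cap I(x')$ has length between $2\gamma$ and $3$, so it contains a multiple of $2^{-J}$. Take the least $j\ge-2$ for which it contains a multiple $z$ of $2^{-j}$. This multiple is unique. For $j=-2$ the interval is too short to contain two. For $j>-2$, one of two consecutive multiples would be a multiple of $2^{-(j-1)}$.

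The intersection shares its right endpoint with $I(x)$ and its left endpoint with $I(x')$. Thus $z$ is the largest multiple of $2^{-j}$ in $I(x)$ and the smallest in $I(x')$. It belongs to both sets. ∎

## D Proof of Theorem 3

All three cases use the parameters
$$p=\frac\rho{0.49},\qquad b=\left\lceil\log\frac{27p}\delta\right\rceil,\qquad G=\left\lfloor\frac m{1044\,b}\right\rfloor.$$
We have $p\le1$ and $b\le\log(\rho/\delta)+7\le3\log(\rho/\delta)$. For large enough $C$, the assumption on $m$ gives
$$27p2^{-b}\le\delta,\qquad \frac nG\le0.005,\qquad1044\,b\le\frac mG\le2088\,b.\tag{2}$$
Each sample will be *active* with probability $p$. Inactive points are recognizable from their tags and have label $+1$, and our learners always classify them correctly.

### D.1 Cases (a) and (b)

Call a map $\psi:\mathbb F_2^r\to B(0,2)$, with $r\ge1$, a *code* if there is an integer $1\le L\le25$ with $L^4\le2^r$ such that
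$$\big|\{h:\|\zeta-\psi(h)\|\le1+\gamma\}\big|\le L\quad\text{for every }\zeta\in B(0,1+\gamma).\tag{3}$$
Claim 3 below provides a code with $r\ge cH$ in both cases.

**Data distributions.** Let $q=10rb$, and identify $\mathbb F_2^q$ linearly with the field of $2^q$ elements. Let $h_\alpha(w)$ be the first $r$ bits of $\alpha w$. For uniform $\alpha$, two distinct elements have the same hash with probability $2^{-r}$.

Each group $g\in[G]$ is either *null*, with $s_g=-1$, or *planted*, with $s_g=+1$ and a secret $w_g\in\mathbb F_2^q$. A point is drawn as follows.

1. Draw uniform $g$ and $\alpha$, and put them in the tag. The offset is $0$ for a null group and $\psi(h_\alpha(w_g))$ for a planted group.
2. If the point is active, give it label $s_g$ and append $(A,v)$ to the tag. Here $A\in\mathbb F_2^{b\times q}$ is uniform. The vector $v$ is uniform in $\mathbb F_2^b$ for a null group, and equals $Aw_g$ for a planted group.

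**Lemma 4.** *A deterministic learner that ignores $D$ has error at most $\delta$ in Definition 2.*

*Proof.* If some perturbed offset of group $g$ has norm greater than $1+\gamma$, the learner predicts $+1$ on that group. Otherwise it forms the list
$$W_g=\{w:\ \|\zeta_i-\psi(h_{\alpha_i}(w))\|\le1+\gamma\text{ for every point }i\text{ of group }g\text{ in }U\},$$
where $\zeta_i$ is the perturbed offset. On an active tag of group $g$, it predicts $+1$ exactly when $Aw=v$ for some $w\in W_g$. The model reads only the tag.

The learner never errs on a planted group, since $w_g\in W_g$ whenever the list is formed. For a null group the list is always formed, and the error on a fresh active point is at most $|W_g|2^{-b}$.

Let $E_g$ be the event that, for every set of $L+1$ distinct secrets, some point of group $g$ in $V$ has a hash that is injective on that set. This event depends only on $V$. By (3), it implies $|W_g|\le L$ for every attack under which the list is formed.

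One hash fails to be injective on a fixed set with probability at most $\binom{L+1}22^{-r}\le L^22^{-r}\le2^{-r/2}$. By (2) and a Chernoff bound, the group has fewer than $522b$ points with probability at most $e^{-m/(8G)}\le2^{-b}$. A union bound over the sets gives
$$\Pr[E_g^c]\le2^{-b}+2^{26q}\,2^{-261rb}=2^{-b}+2^{-rb}\le2\cdot2^{-b}.$$
The expected worst-case error is at most $p(L+2)2^{-b}\le\delta$. ∎

**Lemma 5.** *If $M\le Gr/(100p)$, then $\mathsf{Maximin}(n,M)\ge\rho$.*

*Proof.* Make each group null or planted independently with probability $1/2$, with uniform secrets. The attack treats groups separately.

- In a planted group, it halves every offset.
- In a null group, it draws a uniform solution $w$ of the equations $A_iw=v_i$ given by the group's active points in $V$. It moves the offset of every point $i$ of the group to $\frac12\psi(h_{\alpha_i}(w))$. If there is no solution, it does nothing.

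Every move has norm at most $1$.

Fix a test index, condition on its being active, and let $g$ be its group. Let $N$ be the number of active points of group $g$ in $V$. Stack their matrices into $\mathbf A\in\mathbb F_2^{bN\times q}$ and their vectors into $\mathbf v$. Call the index *good* if $D$ has no point of group $g$ and $\mathbf A$ has independent rows.

Since $N-1\sim\operatorname{Bin}(M-1,p/G)$, Markov's inequality gives $\Pr[N>r]\le0.01$. Given $N\le r$, the rows are dependent with probability at most $2^{br-q}\le2^{-9}$. Together with (2), this shows that the index is good with probability at least $0.98$.

Now condition on the group indices, activity indicators, hash parameters and matrices of all points in $D$ and $V$. Also condition on all remaining randomness belonging to the other groups. These variables are independent of the parameters of group $g$, and they determine whether the index is good.

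For a good index, consider the pair $(w,\mathbf v)$, where $w=w_g$ in the planted case. In that case it is uniform on $\{(w,\mathbf Aw):w\in\mathbb F_2^q\}$. In the null case, each such pair has probability $2^{-bN}2^{-(q-bN)}=2^{-q}$ as well. The defender's input is the same function of this pair in both cases. It is therefore independent of $s_g$, and the prediction is wrong with probability $1/2$.

The expected error is at least $p\cdot0.98/2=\rho$. ∎

By (2), $Gr/(100p)$ is at least an absolute constant times $mH/(\rho\log(\rho/\delta))$. This proves cases (a) and (b).

### D.2 Case (c)

Put $T=\lfloor\log(1/\gamma)\rfloor-2$, so that $\gamma<2^{-T-1}$. If $T<2^{16}$, then $H\le17d$ and case (a) applies. Assume $T\ge2^{16}$, and put
$$\eta=2^{-8},\qquad r=\left\lfloor\frac{\log T}{16}\right\rfloor\ge1.$$
Then $dr\ge H/64$. The assumption $\gamma\le\delta/\rho$ gives $b\le T+10$.

**Data distributions.** For each $(g,j)\in[G]\times[d]$, there are a sign $s_{g,j}$ and $T$-bit keys $a_{g,j,1},\dots,a_{g,j,b}$. A point is drawn as follows.

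1. Draw a uniform pair $(g,k)\in[G]\times[b]$ and put it in the tag. The offset is $(\phi(s_{g,j},a_{g,j,k}))_{j\in[d]}$.
2. If the point is active, draw a uniform $j\in[d]$ and give the point label $s_{g,j}$. Append to the tag $j$ and independent $\eta$-sketches of all $b$ keys $a_{g,j,1},\dots,a_{g,j,b}$.

**Lemma 6.** *A deterministic learner that ignores $D$ has error at most $\delta$ in Definition 2.*

*Proof.* For each pair $(g,k)$ present in $U$, the learner takes its first point and computes a threshold $\theta_{g,j,k}$ from each coordinate $j$ of the perturbed offset, as in Claim 1(1). Consider a fresh active point with indices $(g,j)$ and sketches $\tilde a_1,\dots,\tilde a_b$. The learner returns the majority of $\operatorname{cmp}(\theta_{g,j,k},\tilde a_k)$ over those $k$ for which $(g,k)$ was present, breaking ties arbitrarily. The model reads only the tag.

Suppose fewer than $b/4$ of these pairs are missing and fewer than $b/4$ critical bits are erased. Then more than $b/2$ votes are correct, so the prediction is correct.

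By a union bound over sets of missing pairs and (2), the first condition fails with probability at most $2^b(1-1/(4G))^m\le2^{-b}$. This event depends only on $V$. For every $U$, the fresh sketches erase their critical bits independently. So the second condition fails with probability at most $2^b\eta^{b/4}=2^{-b}$. The expected worst-case error is at most $2p2^{-b}\le\delta$. ∎

**Lemma 7.** *If $M\le Gdr/(100p)$, then $\mathsf{Maximin}(n,M)\ge\rho$.*

*Proof.* Draw all signs and keys independently and uniformly. Let $\mathcal K_{g,j,k}$ be the set of keys consistent with the sketches of $a_{g,j,k}$ in $V$. For every point with pair $(g,k)$ and every $j$, the attacker moves coordinate $j$ of the offset to $\zeta_{\mathcal K_{g,j,k}}(s_{g,j},a_{g,j,k})$. By Claim 1(2), the perturbation has $\ell_\infty$ norm at most $1$.

Fix a test index and condition on its being active with indices $(g,j)$. Suppose $D$ has no point of group $g$. Condition on all tags and on all parameters other than $s_{g,j}$ and its $b$ keys. The sign is then uniform, and the keys are independent of it and of each other, each uniform on its set $\mathcal K_{g,j,k}$. The defender's input depends on them only through the $b$ values $\zeta_{\mathcal K_{g,j,k}}(s_{g,j},a_{g,j,k})$. Total variation distance is subadditive over products, so the prediction is wrong with probability at least
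$$\frac12\left(1-\sum_{k=1}^b\frac1{|\mathcal K_{g,j,k}|}\right).$$

Let $N$ be the number of active points of $V$ with indices $(g,j)$. Then $N-1\sim\operatorname{Bin}(M-1,p/(Gd))$, so $\Pr[N>r]\le0.01$. If $N\le r$, then $\eta^N\ge T^{-1/2}$, and Claim 1(3) bounds the conditional expectation of the sum by
$$be^{-\sqrt T/2}\le(T+10)e^{-\sqrt T/2}\le0.005.$$
Finally, $D$ meets group $g$ with probability at most $0.005$. The expected error is at least $\frac p2(1-0.01-0.005-0.005)=\rho$. ∎

By (2) and $dr\ge H/64$, this proves case (c).

### D.3 Tools

**Claim 3.** *Let $0<\gamma\le1/2$. Every norm on $\mathbb R^d$ admits a code with $r\ge d/152$. For $\ell_2$ and $d\ge2$, there is a code with $r\ge c\,d\log(1/\gamma)$.*

*Proof.* If $d<152$, take $r=L=1$ and the codewords $\pm2e$ for a unit vector $e$. They are at distance $4>2(1+\gamma)$, so (3) holds.

If $d\ge152$, take $r=\lfloor d/8\rfloor\ge19$ and $L=25$, so that $L^4\le2^r$. Draw the codewords independently and uniformly from $B(0,2)$. Fix a $0.1$-net of $B(0,3/2)$ of size at most $31^d$. If (3) fails, then $26$ codewords lie within $1.6$ of one net point. Each codeword does so with probability at most $0.8^d$. The probability of failure is at most
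$$31^d\,2^{26r}\,0.8^{26d}\le\left(31\cdot2^{3.25}\cdot0.8^{26}\right)^d<0.9^d<1.$$
Hence a code exists.

For $\ell_2$, the first statement suffices when $\gamma>1/256$. Let $\gamma\le1/256$. Take a maximal $7\sqrt\gamma$-separated subset of the radius-$2$ ball in $\mathbb R^{d-1}$. By volume, it has at least
$$\left(\frac2{7\sqrt\gamma}\right)^{d-1}\ge\gamma^{-(d-1)/4}$$
points. Lift them vertically to the upper hemisphere of radius $2$ in $\mathbb R^d$, which does not decrease distances. Keep $2^r$ of them, where $r=\lfloor\frac{d-1}4\log(1/\gamma)\rfloor\ge\frac d{16}\log(1/\gamma)$.

If $\zeta$ is within $1+\gamma$ of both $0$ and a codeword $\psi(h)$, the parallelogram law gives
$$\|\zeta-\psi(h)/2\|_2^2\le(1+\gamma)^2-1\le3\gamma.$$
Two such codewords would be at distance at most $4\sqrt{3\gamma}<7\sqrt\gamma$, which is impossible. Thus (3) holds with $L=1$. ∎
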